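# Semi-Supervised Learning on Thin Product Manifolds via Local Clipping: Order-Optimal Numbers of Points and Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for semi-supervised learning (SSL) look for the labels among the leading eigenvectors of a graph Laplacian. On a product manifold whose label-bearing factor is a short interval, the first useful eigenfunction has a large index $K$. Katz and Jaffe analyzed this model with $n\to\infty$ points and order $K^2\log n$ labels. We determine how much data it requires as $K\to\infty$ with the other parameters fixed. The data are noiseless samples from an unknown bi-Lipschitz isometric embedding in $\mathbb R^p$ with $k\ge2$ bounded derivatives, and the length of the short factor is known. We give a polynomial-time algorithm that attains an AUC arbitrarily close to $1$ from $O(K^{1/(k+1)})$ points, of which only $O(\log p)$ are labeled. It therefore succeeds when the graph has far fewer than $K$ eigenvectors. Both orders are optimal when the long factor is a cube, provided that $p$ and the derivative bound exceed fixed constants. In that case, with $o(K^{1/(k+1)})$ points, the worst-case probability of ranking two unlabeled points correctly tends to $1/2$, even if every other point is labeled.

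## 1 Introduction

The aim of SSL is to let cheap unlabeled points do the work of expensive labels. Graph-based methods pursue this aim by connecting nearby points and searching for a predictor that varies slowly over the graph. Label propagation fixes the predictor at the labeled nodes (Zhu et al., 2003). The leading eigenvectors method restricts it to the bottom of the Laplacian spectrum (Belkin and Niyogi, 2004). Later work identified and addressed the degeneracy of label propagation at low label rates (Nadler et al., 2009; Calder et al., 2020).

A separate difficulty arises when the variable that determines the label moves the data much less than the irrelevant variables do. Katz and Jaffe (2026) model this by a product manifold. The label is a threshold of one latent coordinate, and the eigenvector that is monotone in this coordinate lies at depth $K$ in the spectrum. They combine graph smoothness with a smoothed Area Under the ROC Curve (AUC). For $n\to\infty$ and order $K^2\log n$ labels, they bound from below the correlation between this eigenvector and the optimizer over the leading $K$ eigenvectors.

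This leaves open what spectral depth costs, in labels and in points. One might expect to need at least $K$ points, since otherwise the relevant eigenvector does not exist. We show that far fewer suffice.

We study noiseless isometric embeddings with $k$ bounded derivatives, in the limit where the known length of the relevant factor tends to zero. Our contributions are as follows. (i) We develop a polynomial-time algorithm that propagates a direction, rather than a label value, along a graph. (ii) We prove that it recovers the latent coordinate from order $K^{1/(k+1)}$ points and $O(\log p)$ labels. Under bounded curvature alone this is $K^{1/3}$ points. (iii) For a cube as the long factor, and sufficiently large ambient dimension and derivative bound, we prove that a small multiple of $K^{1/(k+1)}$ points leaves every method close to chance. (iv) We show that order $\log p$ labels are necessary when there are many short factors.

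### 1.1 Related work: manifolds with large aspect ratios

Goldberg et al. (2008) analyzed the failure of spectral embeddings on long, thin manifolds. Chen and Meilă (2019) and Zhang et al. (2021) search the spectrum for the useful eigenvectors. This requires those eigenvectors to be computed first. Convergence results such as that of García Trillos et al. (2025) need a bandwidth between the sample spacing and the wavelength of the eigenfunction. They therefore concern sample sizes larger than its index.

One could instead reconstruct the manifold. A $D$-dimensional $C^k$ manifold can be estimated to accuracy $n^{-k/D}$, up to logarithms, and no better (Aamari and Levrard, 2019). Similar rates hold for its distances (Arias-Castro and Chau, 2020; Aamari et al., 2023). In our model, this accuracy reaches the length of the short factor only at $n\approx K^{1/k}$. Our algorithm works at sample sizes where the whole short factor is smaller than this error. For other separations between supervised learning and SSL, see Singh et al. (2008) and Niyogi (2013).

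Several ingredients are borrowed. Diagonalizing randomly reweighted covariances comes from independent component analysis (Yeredor, 2000; Goyal et al., 2014), as does Gaussian damping (Anderson et al., 2015). Aligning local directions over a graph appears in Singer and Wu (2011), and parallel vector fields were used for SSL by Lin et al. (2011). Our final selection uses the smoothed AUC of Katz and Jaffe. The lower bound adapts the twisting maps of Nash (1956).

### 1.2 Problem setting and preliminaries

Fix an integer $k\ge2$, a constant $\kappa\ge1$, and a nuisance space $N$ of dimension $D\ge1$. We take $N$ to be either a box or a smooth, closed, connected Riemannian manifold. The latent space is the Riemannian product
$$\Omega=[-\beta/2,\beta/2]^q\times N,$$
with points $z=(\theta,s)$ and distance $d$. Only $\theta^{(1)}$ is relevant to the labels. The other $q-1\ge0$ short coordinates are nuisance variables of the same size.

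A $C^k$ map $F:\Omega\to\mathbb R^p$ is *admissible* if its differential preserves inner products and
$$\|\nabla^jF\|_{\rm op}\le\kappa\quad(2\le j\le k),\qquad |F(z)-F(z')|\ge d(z,z')/\kappa .$$
Taylor's formula along a shortest path gives, for $d=d(z,z')$,
$$d-\kappa d^2/2\le|F(z)-F(z')|\le d.\tag{1}$$
The unit vector field $\xi=\partial F/\partial\theta^{(1)}$ is $\kappa$-Lipschitz.

We observe $x_i=F(z_i)$ for $i=1,\dots,n$. The $z_i$ are independent, with density $\mu$ relative to normalized volume. We assume that $\mu$ is $\kappa$-Lipschitz and that $1/\kappa\le\mu\le\kappa$. The normalized coordinates and the labels are
$$U_i=\theta_i^{(1)}/\beta,\qquad y_i=\mathbb 1(U_i\ge\tau),\qquad |\tau|\le1/4 .$$
Labels are revealed at $L$ indices drawn independently and uniformly. The learner knows $\beta,k,\kappa,N$, but not $F,\mu,\tau$.

We write $\|v\|_n^2=\frac1n\sum_iv_i^2$. The quantity $\mathrm{AUC}(v)$ is the fraction of pairs with $y_i=1$ and $y_j=0$ for which $v_i>v_j$.

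## 2 Spectral depth and its effect on graph methods

**The depth $K$.** The first Neumann eigenvalue of $\Omega$ with an eigenfunction depending on $\theta^{(1)}$ is $\pi^2/\beta^2$. The eigenfunction is $\sin(\pi\theta^{(1)}/\beta)$. Let $K$ be the number of smaller eigenvalues. All of them come from $N$, so Weyl's law gives
$$K\asymp\beta^{-D}.$$

**Limitations of distances and local PCA, an illustrative example.** Consider a bent and twisted strip of length $1$ and width $\beta$, with $k=2$ and $n$ of order $\beta^{-1/3}$. Neighboring points are about $\beta^{1/3}$ apart. Between them, the strip can leave its tangent line by about $\beta^{2/3}$. Both lengths are much larger than $\beta$. Thus the distance between neighbors barely depends on their labels. The second local principal component can follow the bending of the strip rather than its width.

The information survives for a geometric reason. The lengthwise lines of the strip are geodesics, so they bend only in directions orthogonal to $\xi$. Along $\xi$ itself, their deviation over a distance $h$ is $O(h^3)$ rather than $O(h^2)$. Our method finds this direction without estimating the bending accurately.

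## 3 Method

The method has two stages. The first builds a short list of candidate vectors from unlabeled data. The second uses the labels to choose among them.

### 3.1 Local clipping and propagation of directions

For target accuracy $\varepsilon$ and failure probability $\delta$, set
$$\eta=\frac{\varepsilon}{C_1p^5},\qquad h=(\eta\beta)^{1/(k+1)},\qquad g=\frac{c_0}{p^3},$$
$$T=\Big\lceil C_2\log\frac1{\eta\delta}\Big\rceil,\qquad T_0=\Big\lceil C_2\log\frac1\delta\Big\rceil .$$
The constants $C_1,C_2$ depend on $N,k,\kappa$. The constant $c_0$, and $C_0$ below, are absolute.

Around a point $x_0$ we use the features
$$\phi_{x_0}(x)=\frac1\beta\Big(x-x_0,\ \frac{(x-x_0)^{\otimes3}}h,\ \dots,\ \frac{(x-x_0)^{\otimes k}}h\Big).$$
For $k=2$ only the first block is present. For a matrix $X$ with $m$ columns, $\mathrm{clip}(X)$ lowers every singular value above $\sqrt m$ to $\sqrt m$.

**Algorithm 1 (Local clipping).**

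1. *Patches.* Scan the points in order. Assign each to the earliest leader within distance $h$. If there is none, make it the leader of a new patch.
2. *Clipping.* For a patch with leader $x_0$, let $X$ have the columns $\phi_{x_0}(x_i)$, centered at their mean. Let $r_i$ be the first $p$ coordinates of column $i$ of $\mathrm{clip}(X)$.
3. *Graph.* Greedily choose a maximal set of leaders, called centers, with pairwise distances above $\eta$. Attach each patch to the center nearest its leader. The points attached to one center form a *region*. Join two regions when their centers are within $5\eta$, and take a rooted spanning tree.
4. *Directions.* Draw independent anchors $a_1,\dots,a_T\sim\mathcal N(0,I_p)$, and ignore those with $|a|^2>6p$. For each region and anchor, compute the covariance of the $r_i$ with weights proportional to
$$\omega_a(r)=\exp\big(-|r-a|^2/(C_0p)\big).$$
Retain, with both signs, each unit eigenvector whose eigenvalue is at least $g$ away from the other $p-1$ eigenvalues.
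5. *Propagation.* Start from each vector retained at the root from the first $T_0$ anchors. Going down the tree, choose in each region $R$ a retained vector $u_R$ whose inner product with the parent's vector is at least $1/2$. Discard the attempt if there is none. Each completed attempt gives a candidate $v$, with $v_i=\langle u_R,r_i\rangle$ for $i\in R$.
6. *Selection.* Return the candidate $\hat v$ that maximizes the average of $\sigma(v_i-v_j)$ over labeled pairs with $y_i=1$ and $y_j=0$. Here $\sigma(t)=1/(1+e^{-t})$.

If any step cannot be carried out, return zero.

**Computational complexity.** The algorithm uses pairwise distances, singular value decompositions with at most $kp^k$ rows, and at most $2pT_0$ traversals of a tree. For fixed $k$, the number of operations is polynomial in $n$, $p$ and $T$.

## 4 Guarantees under the product-manifold model

Over a distance $h$, a $C^k$ manifold is approximated by polynomials to order $h^k$. The latent coordinate is approximated one order better. For $k=2$, this is the familiar third-order agreement between tangent and geodesic coordinates that underlies Hessian eigenmaps (Donoho and Grimes, 2003).

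**Lemma 4.1.** *Let $F$ be admissible and $x_0=F(z_0)$. There is a polynomial $Q$ on $\mathbb R^p$, with terms of degrees $3,\dots,k$ only, such that every $x=F(z)$ with $|x-x_0|\le1/C$ satisfies*
$$\big|\theta^{(1)}-\theta_0^{(1)}-\langle\xi(z_0),x-x_0\rangle-Q(x-x_0)\big|\le C|x-x_0|^{k+1}.$$
*The homogeneous parts of $Q$ are bounded by $C$ on the unit ball, and $C$ depends only on $N,k,\kappa$.*

*Proof.* Put $G(v)=F(\exp_{z_0}v)-x_0$ and $\Xi(v)=\xi(\exp_{z_0}v)$. The curve $t\mapsto G(tv)$ is a geodesic of the embedded manifold. Hence its acceleration is orthogonal to the tangent vector $\Xi(tv)$. Also $\langle\Xi(0),dG(0)v\rangle=v_1=\theta^{(1)}-\theta_0^{(1)}$. Taylor's formula therefore gives
$$\langle\Xi(0),G(v)\rangle=v_1+\int_0^1(1-t)\,\big\langle\Xi(0)-\Xi(tv),\ \nabla^2G(tv)[v,v]\big\rangle\,dt .$$
The first factor in the integral is $O(|v|)$ and equals a polynomial up to $O(|v|^{k-1})$. The second is $O(|v|^2)$ and equals a polynomial up to $O(|v|^k)$. So the integral is $P(v)+O(|v|^{k+1})$, where $P$ has terms of degrees $3,\dots,k$.

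The tangent projection $a=dG(0)^\top G(v)$ equals $v$, plus a polynomial with terms of degree at least two, plus $O(|v|^k)$. Repeated substitution gives $v=S(a)+O(|v|^k)$ for a polynomial $S$ without constant term. Let $Q(x)$ be $-P(S(dG(0)^\top x))$, truncated at degree $k$. The claim follows because $|a|\le|G(v)|\le|v|\le\kappa|G(v)|$. All estimates use operator norms, so they do not depend on $p$ or $q$. ∎

The following theorem is our main result. It is proved in Appendix A.

**Theorem 4.2.** *There is a constant $C=C(N,k,\kappa)$ with the following property. For every $p$ and all $\varepsilon,\delta\in(0,1/10)$, there is $\beta_0>0$ such that, if $\beta\le\beta_0$,*
$$n\ge C\,p^k\Big(\frac{p^5}{\varepsilon}\Big)^{2+\frac D{k+1}}K^{\frac1{k+1}}\qquad\text{and}\qquad L\ge C\log\frac p\delta,\tag{2}$$
*then for all $q,F,\mu,\tau$ as in Section 1.2, with probability at least $1-\delta$, Algorithm 1 satisfies*
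$$\|\hat v-U\|_n\le\varepsilon,\qquad \mathrm{AUC}(\hat v)\ge1-C\varepsilon .$$

The next two results, proved in Appendices B and C, give the matching lower bounds.

**Theorem 4.3.** *Let $N=[0,1]^D$, $\mu=1$ and $\tau=0$. There are constants $\kappa_0(D,k)$ and $p_0(D)$ such that the following holds for $\kappa\ge\kappa_0$ and $p\ge q+p_0$. For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently small $\beta$ and*
$$2\le n\le c\,K^{1/(k+1)},$$
*every estimator that sees $x_1,\dots,x_n$ and the latent points $z_3,\dots,z_n$ satisfies, for some admissible $F$,*
$$\Pr\big(\text{it identifies which of }x_1,x_2\text{ is positive}\ \big|\ y_1\ne y_2\big)\le\tfrac12+\varepsilon .$$

**Proposition 4.4.** *Let $N=[0,1]^D$, $\mu=1$, $\tau=0$ and $q=p-D$. For every estimator using $L$ labels there is an admissible $F$ such that*
$$\Pr\big(\|\hat v-U\|_n\le1/6\big)\le 2^L/q+Cq^2/n,$$
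*where $C$ is an absolute constant.*

These results have three consequences. (i) In the setting of Theorem 4.3, the best worst-case ranking accuracy tends to $1/2$ when $n/K^{1/(k+1)}\to0$, and to $1$ when $n/K^{1/(k+1)}\to\infty$. No logarithm separates the two bounds. (ii) The number of labels in (2) does not depend on $K$, $n$ or $\varepsilon$. (iii) Theorem 4.3 also applies to a supervised learner, which therefore needs order $K^{1/(k+1)}$ labels. Up to a factor independent of $K$, unlabeled points can replace all but $O(\log p)$ of them.

## 5 Conclusion and Future work

In the thin product-manifold model, spectral depth $K$ costs order $K^{1/(k+1)}$ points and has no effect on the number of labels. The results are asymptotic in $K$. We have not optimized the dependence of $n$ on $p$ and $\varepsilon$, or tested the algorithm empirically. Adapting to an unknown $\beta$ and allowing observation noise are natural next steps. The isometry assumption cannot simply be dropped. The remark in Appendix B shows that nearly isometric embeddings can require order $K^{1/k}$ points.

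## A Proof of Theorem 4.2

We fix $p,\varepsilon,\delta$, and hence $\eta$, and let $\beta\to0$. Then $h\to0$, $n\to\infty$, and eventually $\sqrt q\,\beta\le h^2$. "With high probability" means with probability tending to one, uniformly over $q,F,\mu,\tau$ and all $n$ satisfying (2).

Generic constants $c,C$, including those in $O(\cdot)$, depend only on $N,k,\kappa$ and not on $C_1$. We take $C_1$ large, and choose the constant in (2) afterwards. Since $K\asymp\beta^{-D}$, we may then assume
$$nh^D\ge C'p^k\eta^{-2}\tag{3}$$
with $C'$ as large as needed.

We first record the geometry of the regions. The $N$-coordinates of the leaders are $h/2$-separated. By volume comparison, there are at most $Ch^{-D}$ leaders, at most $C(\eta/h)^D$ in each region, and at most $C\eta^{-D}$ regions. A region lies within $2\eta$ of its center, and contains every sample point within $\eta/4$ of its center.

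Fix an $\eta/20$-net of $N$. With high probability, the ball of radius $\eta/20$ around each net point contains at least $c\eta^Dn$ of the $s_i$. On this event,
$$|R|\ge c\eta^Dn\quad\text{for every region }R.\tag{4}$$
On the same event, every point of the connected set $F(\Omega)$ is within $9\eta/4$ of a center, so the graph of regions is connected. Let $\xi_R$ be the value of $\xi$ at the center of $R$. Adjacent regions satisfy $|\xi_R-\xi_{R'}|\le C\eta$.

We use three auxiliary lemmas. The first removes the dependence between the patches and the $U_i$. Let $\zeta_i$ denote all latent coordinates of point $i$ other than $\theta_i^{(1)}$. Let $\mathcal G$ be the $\sigma$-field generated by all the $\zeta_i$, the partition into patches, and the latent points of the leaders. The regions are $\mathcal G$-measurable.

**Lemma A.1.** *On an extended probability space there are independent uniform variables $U_i'$ on $[-1/2,1/2]$, independent of $\mathcal G$, such that the expected number of non-leaders with $U_i'\ne U_i$ is at most $Cnh$.*

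*Proof.* Define the cell of a leader as its closed ball of radius $h$, minus the balls of the earlier leaders. A given partition occurs exactly when its leaders are pairwise more than $h$ apart and each other point lies in the cell of its leader. Given the leaders, these are separate constraints on separate points. Hence, given $\mathcal G$, the $U_i$ of the non-leaders are independent. Their densities are proportional to
$$\mu(\beta u,\zeta_i)\,\mathbb 1\big(F(\beta u,\zeta_i)\text{ lies in the cell of point }i\big).$$
Couple each of them maximally to a uniform variable, independently given $\mathcal G$. Draw fresh uniform variables for the leaders.

If the whole curve $u\mapsto F(\beta u,\zeta_i)$ lies in the cell, the coupling fails with probability at most $C\beta$. Otherwise this curve, which has length $\beta$, meets the sphere of radius $h$ around some leader $x_j$ with $j<i$. By (1), this implies $|d_N(s_i,s_j)-h|\le Ch^2$. Given the first $i-1$ points, this event has probability at most $Ch^{-D}\cdot Ch^{D+1}\le Ch$. ∎

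The second lemma shows that clipping shrinks the nuisance while keeping the signal.

**Lemma A.2.** *There are $\mathcal G$-measurable vectors $w_i$ such that, in each region $R$, we have $w_i\perp\xi_R$ and $\frac1{|R|}\sum_{i\in R}w_iw_i^\top\preceq I$. With high probability, $U_i'\neq U_i$ for at most $2\eta^2n$ indices, and every region satisfies*
$$\frac1{|R|}\sum_{i\in R}\big|r_i-U_i'\xi_R-w_i\big|^2\le C\eta^2 .$$

*Proof.* Fix a patch of size $m$ in $R$, with leader $x_0=F(z_0)$. Write $\phi=\phi_{x_0}$ and $\xi_0=\xi(z_0)$. Let $Q_3,\dots,Q_k$ be the coefficient tensors of the polynomial in Lemma 4.1. Put
$$\ell=(\xi_0,hQ_3,\dots,hQ_k),\qquad e=\ell/|\ell| .$$
Then $|\ell|\ge1$, $e=(\xi_0,0)+o(1)$, and
$$\beta\langle\ell,\phi(x)\rangle=\langle\xi_0,x-x_0\rangle+Q(x-x_0).$$

The point $x_i^\circ=F(\theta_0^{(1)},\zeta_i)$ is $\mathcal G$-measurable and lies within $2h$ of $x_0$. Lemma 4.1 gives $\langle e,\phi(x_i^\circ)\rangle=O(h^{k+1}/\beta)=O(\eta)$. The derivative of $u\mapsto\phi(F(\beta u,\zeta_i))$ is $(\xi_0,0)+O(h)$. With $U_0=\theta_0^{(1)}/\beta$, we obtain
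$$\phi(x_i)=(U_i-U_0)e+W_i+O(\eta),\qquad W_i=(I-ee^\top)\phi(x_i^\circ).\tag{5}$$

Let $W$ be the matrix of the $W_i$, centered at their mean. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the constant vector and the rows of $W$. It is $\mathcal G$-measurable and has rank at most $kp^k+1$. Restrict $U'$ to the patch, and set
$$\bar U=(I-\Pi)U',\qquad X_0=e\bar U^\top+W .$$
Let $b$ be the number of points of the patch with $U_i\ne U_i'$. By (5),
$$\|X-X_0\|_F^2\le C\big(\eta^2m+b+|\Pi U'|^2\big).$$

The two terms of $X_0$ have orthogonal row spaces and orthogonal column spaces, and $|\bar U|\le\sqrt m$. Therefore
$$\mathrm{clip}(X_0)=e\bar U^\top+\mathrm{clip}(W).$$
Clipping is the nearest-point projection, in Frobenius norm, onto the convex set $\{\|X\|_{\rm op}\le\sqrt m\}$. It is thus nonexpansive, and
$$\|\mathrm{clip}(X)-eU'^\top-\mathrm{clip}(W)\|_F^2\le C\big(\eta^2m+b+|\Pi U'|^2\big).\tag{6}$$
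This bound does not depend on the size of $W$.

Let $\tilde w_i$ be the columns of $\mathrm{clip}(W)$. They are orthogonal to $e$, and $\sum_i\tilde w_i\tilde w_i^\top\preceq mI$. Define $w_i$ by taking the first $p$ coordinates of $\tilde w_i$ and projecting onto $\xi_R^\perp$. Then $\sum_iw_iw_i^\top\preceq mI$. Since $|e-(\xi_R,0)|\le C\eta$,
$$\sum_i\langle(\xi_R,0),\tilde w_i\rangle^2=\sum_i\langle(\xi_R,0)-e,\tilde w_i\rangle^2\le C\eta^2m .$$
Hence the right side of (6), with a larger constant, also bounds $\sum_i|r_i-U_i'\xi_R-w_i|^2$ over the patch.

It remains to sum over the patches of $R$. By (3) and (4), the total rank of their projections is at most $Cp^k(\eta/h)^D\le\eta^2|R|$. This also bounds the number of leaders in $R$. Lemma A.1 and Markov's inequality then give $\sum b\le2\eta^2|R|$ with high probability.

Given $\mathcal G$, the sum $\sum|\Pi U'|^2$ is the quadratic form of a projection in independent, centered, bounded variables. Its mean is at most $\eta^2|R|$ and its variance is at most $Cn$. By (4) and Chebyshev's inequality, it is at most $2\eta^2|R|$ with high probability. The number of regions stays bounded, so a union bound completes the proof. ∎

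Put $\rho=Cp^5\eta$ with $C$ sufficiently large. Call a unit vector $u$ *positive* in $R$ if $|u-\xi_R|\le\rho$, *negative* if $|u+\xi_R|\le\rho$, and *neutral* if $|\langle u,\xi_R\rangle|\le\rho$.

**Lemma A.3.** *With probability at least $1-\delta/4-o(1)$, every retained vector has one of these three types, and every region retains a positive vector. At the root, a positive vector comes from one of the first $T_0$ anchors.*

*Proof.* Fix $R$ and write $\xi=\xi_R$. Let $\nu$ be the law of $V\xi+w$. Here $V$ is uniform on $[-1/2,1/2]$, and $w$ is drawn independently and uniformly from $(w_i)_{i\in R}$. Let $\Sigma$ be the covariance of $\nu$ reweighted by $\omega_a$. Let $\hat\Sigma$ be the matrix computed by the algorithm.

For $|a|^2\le6p$ and $j\le2$, the functions $\omega_a(r)r^{\otimes j}$ are bounded by $Cp$ and are $Cp$-Lipschitz. By Lemma A.2, replacing $r_i$ by $U_i'\xi+w_i$ changes their averages over $R$ by at most $Cp\eta$. Given $\mathcal G$ and $a$, Chebyshev's inequality shows that the new averages are within $o(1)$ of their $\nu$-integrals. Since $\int|r|^2d\nu\le p+1$, Jensen's inequality gives $\int\omega_a\,d\nu\ge c$. Thus, with high probability, for all regions and anchors,
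$$\|\hat\Sigma-\Sigma\|_{\rm op}\le\Delta:=Cp^2\eta<g/2 .$$

Write $a=t\xi+a_\perp$ with $a_\perp\perp\xi$. The weight factors as a function of $V-t$ times a function of $w-a_\perp$. Therefore $\Sigma\xi=\lambda(t)\xi$, where $\lambda(t)$ is the variance of the density proportional to $e^{-(u-t)^2/(C_0p)}$ on $[-1/2,1/2]$. The other $p-1$ eigenvalues of $\Sigma$ do not depend on $t$.

Let $u$ be retained, with eigenvalue $\hat\lambda$. We have $|(\hat\Sigma-\lambda(t))\xi|\le\Delta$. If $|\hat\lambda-\lambda(t)|\ge g/2$, then $|\langle u,\xi\rangle|\le2\Delta/g$, so $u$ is neutral. Otherwise, all other eigenvalues of $\hat\Sigma$ are at least $g/2$ from $\lambda(t)$. The component of $\xi$ orthogonal to $u$ then has norm at most $2\Delta/g$, so $u$ is positive or negative.

We next show that an anchor isolates $\lambda(t)$ with constant probability. By symmetry $\lambda'(0)=0$. Moreover, $\lambda''(t)$ equals $(2/(C_0p))^2$ times the fourth cumulant of the reweighted density. The fourth cumulant of the uniform density is $-1/120$. For $C_0$ large, the reweighted cumulant is therefore at most $-1/200$ for $|t|\le2$. It follows that $\lambda'\le-1/(50C_0^2p^2)$ on $[1,2]$.

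Condition on $\mathcal G$ and $a_\perp$, and note that $|a_\perp|^2\le2p$ with probability at least $1/2$. The variable $t$ is still standard Gaussian. The values $t\in[1,2]$ for which $\lambda(t)$ is within $2g$ of another eigenvalue of $\Sigma$ have total length at most $200C_0^2p^3g$. This is at most $1/2$ when $c_0$ is small.

Hence each anchor, independently and with probability at least an absolute constant, satisfies $|a|^2\le6p$ and isolates $\lambda(t)$ by $2g$. By Weyl's inequality, $\hat\Sigma$ then has a retained eigenvector with $|\hat\lambda-\lambda(t)|<g/2$. One of its two signs is positive. The choice of $T$ and $T_0$ and a union bound over the regions finish the proof. ∎

We now prove the theorem in four steps, on the events of these lemmas. Taking $C_1$ large makes $\rho$ an arbitrarily small multiple of $\varepsilon$.

**Step 1: propagation preserves the type.** In adjacent regions, two vectors of different types have inner product at most $C\rho<1/2$. Two positive vectors have inner product at least $1-C\rho>1/2$. So each candidate uses a single type throughout, and an attempt that starts from a positive vector is completed. In particular, errors do not accumulate along the tree.

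**Step 2: the candidates.** If $u_R$ is positive, then $\langle u_R,w_i\rangle=\langle u_R-\xi_R,w_i\rangle$ has mean square at most $\rho^2$ over $R$. The same bound holds if $u_R$ is negative. By Lemma A.2, each candidate is therefore within $C\rho$, in $\|\cdot\|_n$, of
$$U'\ \text{ (positive)},\qquad -U'\ \text{ (negative)},\qquad\text{or}\qquad(\langle u_R,w_i\rangle)_i\ \text{ (neutral)}.$$
Since $\|U-U'\|_n\le2\eta$, every positive candidate satisfies $\|v-U\|_n\le\varepsilon$.

**Step 3: the smoothed AUC separates the types.** Let $A(v)$ be the average of $\sigma(v_i-v_j)$ over all pairs with $y_i=1$ and $y_j=0$. Define $A'$ in the same way from the labels $y_i'=\mathbb 1(U_i'\ge\tau)$. With high probability, each class has at least $n/5$ points under both labelings. Then $|A-A'|\le C\eta^2$, and both functions are $C$-Lipschitz in $\|\cdot\|_n$.

Let $V_+$ and $V_-$ be independent and uniform on $[\tau,1/2]$ and $[-1/2,\tau]$. Their difference lies in $[0,1]$ and has mean $1/2$. By the law of large numbers and the concavity of $\sigma$ on $[0,1]$,
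$$A'(U')=\mathbb E\,\sigma(V_+-V_-)+o(1)\ge\tfrac12\big(\sigma(0)+\sigma(1)\big)-o(1)>0.61 .$$
Also $A'(-U')=1-A'(U')$.

For a $\mathcal G$-measurable vector $v$, the labels $y'_i$ are independent of $v$. Put $\pi_+=1/2-\tau$. The identity $\sigma(t)+\sigma(-t)=1$ gives
$$\mathbb E\Big[\sum_{i,j}y_i'(1-y_j')\sigma(v_i-v_j)\ \Big|\ \mathcal G\Big]=\pi_+(1-\pi_+)\binom n2 .$$
Changing one label changes this sum by at most $2n$. The bounded differences inequality therefore gives $A'(v)=1/2+o(1)$ with high probability.

Apply this to all vectors $(\langle u_R,w_i\rangle)_i$ whose directions $u_R$ lie in a fixed $\rho$-net of the unit sphere. Their number stays bounded as $\beta\to0$, and every neutral candidate is within $C\rho$ of one of them. We conclude that $A\ge0.6$ for positive candidates and $A\le0.52$ for all others.

**Step 4: selection.** Condition on the sample and the anchors. With probability at least $1-2e^{-cL}$, each class receives at least $L/10$ labeled draws. Given their classes, the draws are independent and uniform within each class. By bounded differences, the labeled average for a fixed candidate is within $0.03$ of $A$, except with probability $2e^{-cL}$.

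There are at most $2pT_0$ candidates. By (2), a positive one is selected except with probability $\delta/4$. The total failure probability is $\delta/2+o(1)$, which proves the bound on $\|\hat v-U\|_n$.

Finally, at most $\varepsilon n$ points have $|\hat v_i-U_i|>\sqrt\varepsilon$. In a misranked pair that avoids these points, both values of $U$ lie within $2\sqrt\varepsilon$ of $\tau$. With high probability, at most $C\sqrt\varepsilon\,n$ points lie in that range. Hence $1-\mathrm{AUC}(\hat v)\le C\varepsilon$. ∎

## B Proof of Theorem 4.3

We use the following form of the embedding and perturbation theorems of Nash (1956) and Günther (1989).

**Fact.** *There is $p_1=p_1(D)$ with the following property. Every smooth Riemannian metric on $\mathbb R^D/\mathbb Z^D$ has a $C^\infty$ neighborhood in which each metric is induced by a $C^k$ map into $\mathbb R^{p_1}$, with a common bound on the $C^k$ norms of these maps.*

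We prove the theorem with $11\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. Write $\theta=\theta^{(1)}$.

**Step 1: a shift that preserves the product structure.** Let $\psi:N\to\mathbb R$ be smooth, with $|\partial_j\psi|\le1/(4D)$ for all $j$. Define $\Phi_\psi(\theta,s)\in\mathbb C^{2D}$ by the components
$$R_{j\pm}(s)\,e^{\mathrm i(\theta+\psi(s)\pm s_j/2)},\qquad R_{j\pm}=\Big(\frac1{2D}\mp\partial_j\psi\Big)^{1/2}.$$
A component $Re^{\mathrm i\varphi}$ contributes $dR^2+R^2d\varphi^2$ to the induced metric. We have
$$\sum_{j,\pm}R_{j\pm}^2\Big(d\theta+d\psi\pm\frac{ds_j}2\Big)^2=(d\theta+d\psi)^2-2(d\theta+d\psi)\,d\psi+\frac{|ds|^2}{4D}.$$
Thus $\Phi_\psi$ induces the product metric
$$d\theta^2+\frac{|ds|^2}{4D}+B_\psi,\qquad B_\psi=\sum_{j,\pm}(dR_{j\pm})^2-(d\psi)^2 .\tag{7}$$
Replacing $\nabla\psi$ by $-\nabla\psi$ on an open set leaves $B_\psi$ unchanged there.

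**Step 2: a random shift in each cell.** Choose $J$ with $2^{-J}\le\varepsilon^2$. Take smooth functions $\chi_1,\dots,\chi_J$, compactly supported in the open unit cube, that all equal $1$ on a concentric cube of volume $1-\varepsilon$. Call this smaller cube the *core*. Using nested transition layers, arrange that their gradients have pairwise disjoint supports.

Divide $N$ into cubic cells of side $H$, where $1/H$ is an integer. On the cell with lower corner $s_0$, put
$$\psi(s)=\alpha H^{k+1}\sum_{l=1}^J\iota_l\,2^{-l}\chi_l\Big(\frac{s-s_0}H\Big).$$
The $\iota_l$ are uniform random signs, independent across indices and cells. For $\alpha\in(0,1]$ small enough, independently of $H$, all derivatives of $\psi$ of orders $1,\dots,k+1$ are at most $1/(4D)$.

Near any point, at most one term has a nonzero gradient. Hence $B_\psi$ does not depend on the signs. Let $\chi$ be the periodic extension of $\sum_l2^{-l}\chi_l$. The matrix of $B_\psi$ at $s$ is $\alpha^2H^{2k-2}S_H(s/H)$, where
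$$S_H=\sum_{j,\pm}\frac{(\nabla\partial_j\chi)(\nabla\partial_j\chi)^\top}{4\big(\frac1{2D}\mp\alpha H^k\partial_j\chi\big)}-H^2\,\nabla\chi\nabla\chi^\top .$$
As $H\to0$, this converges in $C^\infty$, uniformly in $\alpha\le1$, to a matrix field $S_0$ that does not depend on $\alpha$.

**Step 3: completing the embedding.** Choose $\Lambda$ so that $\Lambda I-S_0$ is positive definite. By the Fact, for small $H$ there are periodic maps $Y_H$ that induce $\Lambda I-S_H$. Their $C^k$ norms are bounded independently of $H$ and $\alpha$. Define
$$F=\Big(\Phi_\psi(\theta,s),\ \ \alpha H^kY_H(s/H),\ \ b\,s,\ \ \theta^{(2)},\dots,\theta^{(q)}\Big),\qquad b^2=1-\frac1{4D}-\Lambda\alpha^2H^{2k-2},$$
padded with zeros to dimension $p$. By (7), $F$ is exactly isometric.

Decrease $\alpha$ so that the derivatives of the second block, up to order $k$, are at most $1$. All derivatives of $F$ up to order $k$ are then bounded by a constant $\kappa_0(D,k)\ge2$.

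If $d=d(z,z')\le1/\kappa_0$, Taylor's formula gives $|F(z)-F(z')|\ge d/2$. For larger $d$ and small $H$ and $\beta$, the third block gives $|F(z)-F(z')|\ge b(d-\sqrt q\,\beta)\ge d/2$. Hence $F$ is admissible for every choice of signs.

For small $\beta$ we can choose $H$ so that the amplitude $M=\alpha H^{k+1}$ lies in $[\beta/\varepsilon,2\beta/\varepsilon]$. Since $K\asymp\beta^{-D}$, a suitable constant $c$ in the theorem ensures $nH^D\le\varepsilon$.

**Step 4: the labels are hidden.** Except with probability $4\varepsilon$, both $s_1$ and $s_2$ lie in cores and each is the only sample point in its cell. This event depends only on the $s_i$, so it is independent of the labels.

On a core, $\psi$ is constant and $R_{j\pm}=(2D)^{-1/2}$. Condition on $\zeta_1,\zeta_2$, on $z_3,\dots,z_n$, and on the signs in all other cells. The observations are then a fixed function of the two numbers $\theta_i+\psi(s_i)$, $i=1,2$. These numbers are independent given the labels.

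Given $y_i$, the variable $\theta_i$ is uniform on an interval of length $\beta/2$. The shift $\psi(s_i)$ is uniform on the odd multiples of $2^{-J}M$ in $(-M,M)$. Adding an independent uniform variable on $(-2^{-J}M,2^{-J}M)$ makes the shift uniform on $(-M,M)$. Since $2^{-J}M\le2\varepsilon\beta$, this changes the law of $\theta_i+\psi(s_i)$ by at most $4\varepsilon$ in total variation.

With the continuous shift, the laws for $y_i=0$ and $y_i=1$ differ by at most $\beta/(4M)\le\varepsilon/4$. The original laws therefore differ by at most $9\varepsilon$.

Altogether, the laws of the data under $(y_1,y_2)=(1,0)$ and $(0,1)$ differ by at most $4\varepsilon+18\varepsilon$ in total variation. Averaged over the signs, any estimator succeeds with probability at most $1/2+11\varepsilon$. The event $y_1\ne y_2$ is independent of the signs, so the same bound holds for some fixed $F$. ∎

**Remark.** If exact isometry is not required, take $F=(\theta+\psi(s),s,\theta^{(2)},\dots,\theta^{(q)})$ with the larger amplitude $M=\alpha H^k$. This map has $k$ bounded derivatives and distorts the metric by only $O(H^{k-1})$. Step 4 applies unchanged, and gives the conclusion of Theorem 4.3 for $n\le cK^{1/k}$.

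## C Proof of Proposition 4.4

Let $F_j$ be the inclusion of $\Omega$ in $\mathbb R^p$, composed with the exchange of coordinates $1$ and $j$. Each $F_j$, for $j\le q$, is admissible, and all of them give the same law of unlabeled data. We may therefore use one sample for all of them. Under $F_j$, the target $U^{(j)}$ is the vector of $j$-th coordinates divided by $\beta$.

For $j\ne j'$, the mean of $\|U^{(j)}-U^{(j')}\|_n^2$ is $1/6$. By Chebyshev's inequality and a union bound, the targets are pairwise more than $1/3$ apart, except with probability $Cq^2/n$.

Condition on the sample, the labeled indices and the estimator's randomness. The estimator then has at most $2^L$ possible outputs. When the targets are separated, each output is within $1/6$ of at most one of them. Averaging over $j$ proves the claim. ∎
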